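# Personalized Federated $\mathcal X$-armed Bandit with Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In the personalized federated $\mathcal X$-armed bandit problem, $M$ clients maximize their own objectives for $T$ rounds with the help of a server. Existing algorithms are each designed for one notion of similarity between the objectives. We give one algorithm, `PF-Signpost`, that competes with all such notions. Let $\mathcal F$ be any class containing the objectives, and let $R^*(\mathcal F)$ be the minimax regret of a learner who knows $\mathcal F$. Without knowing $\mathcal F$, the algorithm has average regret

$$\widetilde{\mathcal O}\Big(R^*(\mathcal F)+\sqrt T+\sqrt{NKT/M}\Big),$$

where $K$ and $N$ count the cells of the domain and the types of clients at resolution about $T^{-1/2}$. One parameter is tuned using $N$, and no tuning is needed once $M\ge NK$. The bound follows from a guarantee for every individual client. It requires no separation, incoherence or balance condition. The algorithm runs in polynomial time with polylogarithmically many communication rounds. Lower bounds show that the guarantee is optimal up to logarithmic factors and the additive $\sqrt T$.

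## 1 Introduction

Federated bandit algorithms let clients with different objectives explore together. Li, Song and Honorio (2023) introduced the personalized $\mathcal X$-armed version of the problem, in which each client seeks its own optimum over a general domain. Their algorithm, `PF-PNE`, uses a known bound $\Delta$ on the difference between local and global optima. They ask whether some other measure of similarity would be weaker or more useful.

The literature offers several candidates. Clients may form a few clusters (Maillard and Mannor, 2014; Pal et al., 2023), or their optimal arms may lie in a small set (Azizi et al., 2022). Each candidate misses useful structure. Suppose that there are $N$ types of clients with different optimal arms, and that the rewards of $\log_2N$ poor arms spell out the type. A learner who knows this has polylogarithmic regret. Elimination discards these poor arms first, and a client that only compares the $N$ candidate optima can pay $\sqrt{NT}$.

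Any similarity among the clients is a property of the set of their objectives. A natural target is therefore the regret of a learner who is *given* that set. For a known class, this regret is studied in the theory of structured bandits (Graves and Lai, 1997; Foster et al., 2021, 2023). Much less is known when the class must be learned from unlabeled clients, none of whom has time to learn its own objective. Mutti et al. (2025) learn exploration plans from offline access to each type, under a separation condition. Kwon et al. (2022) need no separation and approximate the Bayes-optimal policy additively, but use $\mathrm{poly}(K)+\mathrm{poly}(N,T)^{\min\{N,T\}}$ episodes. We show that $NK$ clients suffice to reach the known-class minimax regret, up to logarithmic factors and an additive $\sqrt T$.

**Table 1.** Average regret per client, without logarithmic factors. Here $d$ and $d_{\rm new}$ are the dimensions of Li, Song and Honorio (2023). Users arrive at random in `LATTICE` and tasks arrive in sequence in `OS-BASS`, so their protocols differ from ours.

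| Algorithm | Structure used | Average regret |
|---|---|---|
| `MOSS` (Audibert and Bubeck, 2009) | none | $\sqrt{KT}$ |
| `PF-PNE` (Li, Song and Honorio, 2023) | small known $\Delta$ | $M^{-\frac1{d+2}}T^{\frac{d+1}{d+2}}+T^{\frac{d_{\rm new}+1}{d_{\rm new}+2}}$ |
| `LATTICE` (Pal et al., 2023) | $\mathcal O(1)$ balanced incoherent clusters | $\sqrt T+\sqrt{KT/M}$ |
| `OS-BASS` (Azizi et al., 2022) | $s$ optimal arms | $s^{3/2}\sqrt T+T(s^4K/M)^{1/3}$ |
| `PF-Signpost` (this work) | any unknown class $\mathcal F$ | $R^*(\mathcal F)+\sqrt T+\sqrt{NKT/M}$ |

Our contributions are the following.

- **One algorithm for every class.** Each client matches the known-class regret, up to logarithmic factors and an explicit cost that decreases with the number of similar clients (Theorem 3.1).
- **Lower bounds.** Both the known-class regret and the cost of learning the class are necessary (Theorem 3.2).
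- **Gains when optima are far apart.** If the objectives depend on identifiable hidden locations, the average regret of a large federation is below $T^{2/3}$ in every dimension (Corollary 4.1).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $f^*=\sup_xf(x)$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde{\mathcal O}$ hides powers of $\log(2KMT)$.

### 2.1 Problem Setting

Client $m\in[M]$ has an unknown measurable objective $f_m:\mathcal X\to[0,1]$. In round $t\in[T]$ it pulls an arm $x_{m,t}$ and observes $f_m(x_{m,t})$ plus independent, centered, $1$-sub-Gaussian noise. The noise law may depend on the client and the arm. The clients are synchronized and may exchange summary statistics with a server between rounds.

### 2.2 Performance Measure

The regret of client $m$ is $R_m(T)=\sum_{t=1}^T\big(f_m^*-f_m(x_{m,t})\big)$.

**Definition 1 (Known-Class Regret).** For a class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$, let

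$$R^*(\mathcal F)=\inf_\pi\sup_{f\in\mathcal F}\ \mathbb E^\pi_f\sum_{t=1}^T\big(f^*-f(x_t)\big).$$

The infimum is over all single-client policies, and the noise is standard Gaussian. For $\delta\ge0$, let $\mathcal F^\delta$ consist of the measurable $[0,1]$-valued functions within uniform distance $\delta$ of a member of $\mathcal F$.

The tolerance $\delta$ is an input of the algorithm. The main case is $\delta=0$, where $\mathcal F^0=\mathcal F$. A positive $\delta$ allows a coarser resolution, with a comparison to a learner who knows the class up to $\delta$. Put

$$\epsilon_0=\delta+T^{-1/2},\qquad\gamma=\epsilon_0/12 .$$

### 2.3 Hierarchical Partitioning

We use one layer of the usual hierarchical partition of $\mathcal X$ (Bubeck et al., 2011). The layer has $K$ measurable cells, each with a fixed representative. Let $\mathcal X_0$ be the set of representatives, and let $\bar x$ be the representative of the cell containing $x$.

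### 2.4 Assumptions

**Assumption 1 (Smoothness).** $|f_m(x)-f_m(\bar x)|\le\gamma$ for all $m\in[M]$ and $x\in\mathcal X$.

**Remark 2.1.** The assumption is vacuous for $K$-armed bandits. For $1$-Lipschitz objectives on $[0,1]^D$ it holds with $K=\mathcal O(\epsilon_0^{-D})$. Unlike Li, Song and Honorio (2023), we require smoothness away from the optimum, because the benchmark may draw information from any part of the domain.

We assume nothing about similarity. Fix a sufficiently large absolute constant $C_0$ and put

$$\iota=\lceil C_0\log(2KMT)\rceil,\qquad\eta=\frac1{80\iota^4},\qquad\Lambda=\frac{\iota}{\eta^2},\qquad\zeta=\frac{\eta\gamma}2 .$$

**Definition 2 (Twins and Types).** Client $m'$ is a *twin* of $m$ if $\|f_{m'}-f_m\|_\infty\le\zeta$. Let $n_m\ge1$ be the number of twins of $m$, including $m$. The number of *types* $N$ is the least number of parts in a partition of the clients into sets of mutual twins.

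These quantities are defined for every population. The algorithm does not know which clients are twins.

## 3 Algorithm and Analysis

**Challenges.** One might estimate the set of objectives and then run an optimal policy for it. When $K\gg T$, however, no client can estimate its own objective. Pooling data requires finding one's twins, which requires knowing the informative arms. Searching for arms on which clients disagree is not enough either. Most disagreements may concern clients who have nothing left to gain, and a client cannot tell whether it is one of them.

We avoid estimating the class. Fix a target reward $v$, and weight each client by its chance of exceeding $v$ on a random candidate arm. The weights are unknown, but clients can sample themselves according to them by trying candidate arms. Let $\varphi$ be the pointwise weighted median of the objectives. If no arm is good under $\varphi$, the existence of a good known-class policy implies that there is a *signpost*: an arm where the weighted clients deviate strongly from $\varphi$, relative to the cost of pulling it. The clients locate signposts by voting and split into groups according to their deviations. Since $\varphi$ is a median, each new group has lost a constant fraction of the weight.

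### 3.1 The `PF-Signpost` Algorithm

**Algorithm Details.** The inputs are the partition, $M$, $T$, $\delta$ and a *base budget* $\lambda_0\ge\epsilon_0T$. Each client keeps an incumbent arm and a lower confidence bound $L_m$ on its value. Each operation below uses fresh samples, and empirical means are clipped to $[0,1]$. For the current target $v$ and accuracy $\epsilon$, define

$$p(y)=\epsilon+(v-y)_+,\qquad\sigma_\lambda(y)=\sqrt{p(y)/\lambda},\qquad\ell=\lceil\lambda_0\epsilon\rceil .$$

- `Measure`$(x,\lambda)$ pulls $x$ until the number of pulls $k$ and the empirical mean $y$ satisfy $k\,p(y)\ge\Lambda\lambda$. It returns $y$.
- To *check* $x$, a client computes $y=$ `Measure`$(x,1/\epsilon)$. The check is a *pass* if $y\ge v-\epsilon$ and a *hit* if $y\ge v+3\epsilon$. If $y-\eta\sigma_{1/\epsilon}(y)>L_m$, this number replaces $L_m$ and $x$ becomes the incumbent.
- To try to *qualify* on a set $\mathcal B$, a client checks $\ell$ private, independent, uniform arms of $\mathcal B$. It qualifies if at least one check is a hit.
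- Given $\varphi:\mathcal X_0\to[0,1]$, the *test* $(x,\theta)$ pulls $x$ exactly $\lceil\Lambda/\theta^2\rceil$ times. It *fires* if the empirical mean $y$ satisfies $|y-\varphi(x)|>\theta$. Its sign is that of $y-\varphi(x)$.

Tests are drawn at random. Given $\varphi$ and $\lambda$, put

$$\sigma(x)=\sigma_\lambda(\varphi(x)),\qquad I_x(\theta)=\frac{\theta^2}{\sigma(x)^2}\min\{1,(\theta/\gamma)^\iota\}.$$

A *list on* $\mathcal A\subseteq\mathcal X_0$ is a Poisson process of triples $(\tau,x,\theta)$ with $\tau\in[0,1]$, $x\in\mathcal A$, $0<\theta\le1$ and $I_x(\theta)\ge1$. Its intensity at each $x$ is $|\mathcal A|^{-1}d\tau\,dI_x(\theta)$. A client *runs* a list by performing its tests in order of $\tau$, stopping at the first one that fires.

---

**Algorithm 1: `PF-Signpost`**

1. Each client sets $L_m=0$ and takes any incumbent.
2. For $\epsilon=2^{-4},2^{-5},\dots$, while $\epsilon T\ge\lambda_0$, run *level* $\epsilon$:
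   - Each client records the 20 multiples of $\epsilon$ in $(L_m-6\epsilon,L_m+14\epsilon]$.
   - For each $j=0,\dots,19$, repeat the following $\iota$ times. Each client selects its recorded value $v$ with $v/\epsilon\equiv j\pmod{20}$. Clients with the same $v$ run `Search`$(v,\epsilon)$ together.
3. Each client pulls its incumbent in all remaining rounds.

**Algorithm 2: `Search`$(v,\epsilon)$**

1. Form one group containing all participants, with candidate set $\mathcal B=\mathcal X_0$.
2. For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, while $\lambda\le\epsilon T$, repeat the following $\iota$ times. Replace every group by the nonempty groups that `Stage` produces from it.
3. End early as soon as no group is left.

**Algorithm 3: `Stage` for a group $G$ with candidate set $\mathcal B$ and budget $\lambda$**

1. Each client checks $\ell$ private, independent, uniform arms of $\mathcal X_0$ and reports its hits. The server deletes from $\mathcal B$ every arm with fewer than $\iota$ hits. If $\mathcal B$ becomes empty, the group is dissolved and the stage ends.
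2. The server draws $\ell\iota$ independent uniform arms of $\mathcal B$. Each client checks all of them. A client with a pass *retires* from this search.
3. Each remaining client tries to qualify on $\mathcal B$. If it succeeds, it draws a uniform $x\in\mathcal X_0$ and reports $x$ and `Measure`$(x,\lambda)$. The server sets $\varphi(x)$ to a median of the reports for $x$, or to $0$ if there are none.
4. Each remaining client checks the same maximizer of $\varphi$, and retires if it passes.
5. Set $\mathcal A=\mathcal X_0$. While $\mathcal A\neq\emptyset$:
   - **(a)** The server draws a public list on $\mathcal A$, and each remaining client runs it. Clients for whom the same test fires with the same sign form a new group and leave this stage.
   - **(b)** Each remaining client tries afresh to qualify on $\mathcal B$. If it succeeds, it runs an independent private list on $\mathcal A$ and votes for the arm of the test that fires, if any.
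   - **(c)** The server keeps in $\mathcal A$ the $\lfloor|\mathcal A|/2\rfloor$ arms with the most votes.
6. The clients that still remain form one more group. Every new group inherits $\mathcal B$.

---

All groups move through the steps in parallel, and a step ends when its slowest client finishes. An idle client pulls its incumbent. Everything stops at round $T$.

**Origins of the Ideas.** Querying around a majority hypothesis comes from exact learning and decision trees (Littlestone, 1988; Hegedűs, 1995; Gupta et al., 2017). Sharing the successes of random probes appears in Awerbuch et al. (2005). Step 5 follows the sample-and-prune pattern of Kumar et al. (2013). Shared random thresholds, which keep twins together, are a device from replicable learning (Impagliazzo et al., 2022). The existence of a signpost (Lemma A.3) is a change-of-measure argument in the style of Graves and Lai (1997), with a reference model outside the class as in Foster et al. (2023). Our contribution is to carry out the halving on an unknown class, through self-sampled weights and votes, within each client's own regret budget.

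### 3.2 Theoretical Analysis

**Theorem 3.1.** *Suppose Assumption 1 holds and $\lambda_0\ge\epsilon_0T$. For every class $\mathcal F\supseteq\{f_1,\dots,f_M\}$ and every client $m$, `PF-Signpost` satisfies*

$$\mathbb E[R_m(T)]\le C\iota^{16}\big(R^*(\mathcal F^\delta)+\lambda_0\big)+C\iota\,\frac{KT}{n_m\lambda_0}.$$

*Each client communicates in $\mathcal O(\iota^5)$ rounds, and the expected running time is polynomial in $K$, $M$ and $T$.*

The proofs for this section are in Appendix B.

**Corollary 3.1.** *In the setting of Theorem 3.1, the choice $\lambda_0=\epsilon_0T+\sqrt{NKT/M}$ gives*

$$\frac1M\sum_{m=1}^M\mathbb E[R_m(T)]=\widetilde{\mathcal O}\Big(R^*(\mathcal F^\delta)+\delta T+\sqrt T+\sqrt{NKT/M}\Big).$$

*With the default inputs $\delta=0$ and $\lambda_0=\sqrt T$, every client with at least $K$ twins has expected regret $\widetilde{\mathcal O}(R^*(\mathcal F)+\sqrt T)$. The same bound holds for the average regret whenever $M\ge NK$.*

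**Remark 3.1.** One may take $\mathcal F=\{f_1,\dots,f_M\}$. Any structural property of the population then improves the guarantee without being supplied to the algorithm. For example, the near-optimal similarity assumption of Li, Song and Honorio (2023) gives $R^*(\mathcal F)\le\Delta T$. A set of $s$ arms containing every client's optimum gives $R^*(\mathcal F)=\mathcal O(\sqrt{sT})$.

**Theorem 3.2.** *With standard Gaussian noise, the following statements hold for every federated algorithm, even with unlimited communication.*

**(a)** *Let $\mathcal F$ be any finite class, possibly known to the algorithm, and let $M>n|\mathcal F|$. There is a population in $\mathcal F$ in which every client has at least $n$ twins and $\mathbb E[R_1(T)]\ge R^*(\mathcal F)$.*

**(b)** *Let $\mathcal X=[K]$ with $K\ge3$, and let $n\le M$. Suppose that every client has expected regret at most $\lambda$ whenever all objectives coincide. Then there is a population with at most two distinct objectives in which some client with at least $n$ twins has expected regret at least $c\min\{T,KT/(n\lambda)\}$.*

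**(c)** *Let $\mathcal X=[K]$ with $K\ge2\lceil\log_2N\rceil+2$, and let $N$ divide $M$. There is a population whose set $\mathcal F$ of objectives has $N$ elements and satisfies $R^*(\mathcal F)=\mathcal O(\log^2(2NT))$, while the average expected regret is at least $c\min\{T,\sqrt{NKT/M}\}$.*

**Remark 3.2.** Part (a) shows that $R^*(\mathcal F)$ is the right target for each finite class. In part (b), $R^*(\mathcal F)=\mathcal O(\sqrt T)$. Hence the trade-off between $\lambda_0$ and $KT/(n_m\lambda_0)$ is necessary, as is the threshold of $K$ twins. Part (c) does the same for the average regret and the threshold of $NK$ clients.

**Remark 3.3 (Communication Cost).** The number of rounds does not depend on the complexity of $\mathcal F$. Clients send only target values, arm indices, outcomes of checks and tests, and one empirical mean per stage.

## 4 Examples

**Latent Clusters.** Suppose that there are $K$ arms and $N$ distinct objectives. Then $R^*(\mathcal F)=\mathcal O(\sqrt{NT})$, and Corollary 3.1 gives average regret $\widetilde{\mathcal O}(\sqrt{NT}+\sqrt{NKT/M})$. This is the reference rate of Pal et al. (2023), here for synchronized clients, for every $N$ and without their matrix conditions. If a few unknown arms reveal the type, as in Section 1, the same algorithm replaces $\sqrt{NT}$ by $\sqrt T$.

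**Hidden Locations.** Li, Song and Honorio (2023) motivate their problem by base stations at different locations, and they experiment with shifted copies of one function. Both have the form $f_m=g(u_m,\cdot)$, with $\mathcal X=[0,1]^D$ and locations $u_m\in[0,1]^q$.

**Corollary 4.1.** *Let $g$ take values in $[0,1]$ and be $1$-Lipschitz in each argument for the sup norm. Suppose that for some $\kappa>0$,*

$$\|g(u,\cdot)-g(u',\cdot)\|_{L^2}\ge\kappa\|u-u'\|_\infty\quad\text{for all }u,u'.$$

*Take $\delta=(MT)^{-1/(D+q+2)}$ and $\lambda_0=\epsilon_0T$. Without knowing $g$, $\kappa$ or any location, `PF-Signpost` has average expected regret*

$$\widetilde{\mathcal O}\Big(T^{\frac{2q+2}{3q+4}}+T(MT)^{-\frac1{D+q+2}}\Big),$$

*with hidden factors depending on $D$, $q$ and $\kappa$.*

The second term is the usual rate for Lipschitz contextual bandits with *observed* locations (Slivkins, 2014). The first exponent is below $2/3$ for all $D$ and $q$. For comparison, the single-client Lipschitz rate is $T^{(D+1)/(D+2)}$, and running a finite-armed algorithm on a known net of the clients' optima gives $T^{(q+1)/(q+2)}$. The proof is in Appendix C.

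## 5 Discussions and Conclusions

A sufficiently large federation need not choose a similarity assumption. Its clients can do nearly as well as if the set of objectives had been announced, and the necessary size of the federation is determined up to logarithmic factors.

The result has limitations. The logarithmic factors are large, and we have not tested the algorithm empirically. The additive $\sqrt T$ is harmless only when $R^*(\mathcal F)$ or the learning cost is at least of that order. The learning cost is optimal in terms of $N$ and $K$, but it can be smaller for particular classes, so our bound does not dominate specialized ones for every $M$. Finally, $R^*(\mathcal F)$ is a worst case over the population, so a few hard objectives weaken the guarantee for everyone. We leave open the cost of competing with the Bayes regret under the empirical distribution of the objectives.

# Appendix

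## A Notations and Useful Lemmas

### A.1 Notations

**The idealized experiment.** We analyze the algorithm run to completion, with one change: every empirical mean of $k$ pulls of $x$ by client $m$ is first projected onto $[f_m(x)-\sqrt{\iota/k},\,f_m(x)+\sqrt{\iota/k}]$. By a union bound over clients, starting rounds and values of $k$, the real and idealized runs agree on the first $T$ rounds with probability at least $1-2MT^2e^{-\iota/2}\ge1-1/T$. Their expected regrets therefore differ by at most $1$.

The proof of Theorem 3.1 takes place in the idealized run. There the error bounds hold surely, and distinct operations remain independent given their inputs.

**Ranges.** Every stage has

$$\epsilon\ge\epsilon_0=12\gamma,\qquad1/\epsilon\le\lambda_0\le\lambda\le\epsilon T,\qquad\ell\le\min\{2\lambda_0\epsilon,T\}.$$

There are at most $\iota$ levels, at most $\iota$ values of $\lambda$ in a search, and at most $\iota$ iterations of Step 5 in a stage. Since $\sigma(x)^2\ge1/T>2^{-\iota}$, every test in a list satisfies

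$$\theta\ge\max\{\sigma(x),\gamma/2\}.\tag{1}$$

The empirical mean in a test is within $\eta\theta$ of the true mean.

**Further notation.**

- The *shortfall* of a pull of $x$ by client $m$ is $(v-f_m(x))_+$.
- $h_m(b)$ is the probability that a check of $b$ by client $m$ is a hit. It is fixed during a search.
- The *potential* of a group is $\Phi(G,\mathcal B)=\sum_{m\in G}\sum_{b\in\mathcal B}h_m(b)$.
- With $\mathcal B$ as it stands after Step 1, let $w_m=|\mathcal B|^{-1}\sum_{b\in\mathcal B}h_m(b)$ and $w(S)=\sum_{m\in S}w_m$.
- $G_1$ is the set of clients remaining after Step 2. We put $W=w(G)$ and $W_1=w(G_1)$.
- $z_m(x)=|f_m(x)-\varphi(x)|$ and $J_m(x)=I_x\big(z_m(x)/(1+2\eta)\big)$.

A test $(x,\theta)$ is *decisive* for $m$ if $z_m(x)>(1+2\eta)\theta$. Such a test always fires. In a list on $\mathcal A$, the decisive tests at $x$ have total intensity $(J_m(x)-1)_+/|\mathcal A|$. Let $r_m$ be the sum of these intensities over $x\in\mathcal A$. We have

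$$\frac1{|\mathcal A|}\sum_{x\in\mathcal A}J_m(x)\le1+r_m,\qquad\int_0^1e^{-r_m\tau}d\tau\le\frac2{1+r_m},\tag{2}$$

and

$$J_m(x)\ge\frac{z_m(x)^2}{4\sigma(x)^2}\quad\text{whenever }z_m(x)\ge2\gamma.\tag{3}$$

### A.2 Supporting Lemmas

**Lemma A.1 (Measurements).** *Let $\lambda\ge1/\epsilon$, and let client $m$ obtain $y$ from `Measure`$(x,\lambda)$.*

1. *$|y-f_m(x)|\le\eta\sigma_\lambda(y)$, and both maps $y\mapsto y\pm\eta\sigma_\lambda(y)$ are increasing.*
2. *The call uses at most $2\Lambda\lambda/\epsilon$ pulls, with total shortfall at most $4\Lambda\lambda$.*
3. *In a check, if $y\ge v-2\epsilon$ or $f_m(x)\ge v-3\epsilon/2$, then $\eta\sigma_{1/\epsilon}(y)\le\epsilon/8$.*

**Proof.** Let $k$ be the number of pulls. The stopping rule gives $\sqrt{\iota/k}\le\eta\sigma_\lambda(y)$. The function $\sigma_\lambda$ has Lipschitz constant at most $1/(2\sqrt{\lambda\epsilon})\le1/2$. This proves part 1.

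Since $\epsilon\le p\le2$, we have $2\le k\le\lceil\Lambda\lambda/\epsilon\rceil$. Let $y'$ be the mean after $k-1$ pulls. Then $(k-1)p(y')<\Lambda\lambda$ and $(v-f_m(x))_+\le p(y')+\sqrt{\iota/(k-1)}$. The total shortfall is thus at most $2\Lambda\lambda+2\sqrt{\iota\Lambda\lambda/\epsilon}\le4\Lambda\lambda$.

For part 3, $y\ge v-2\epsilon$ gives $\eta\sigma_{1/\epsilon}(y)\le\sqrt3\eta\epsilon\le\epsilon/8$. If $y<v-2\epsilon$, part 1 gives $f_m(x)\le v-2\epsilon+\epsilon/8<v-3\epsilon/2$. $\square$

**Lemma A.2 (Cost of a List).** *With probability at least $1-e^{-c\iota}$, the tests of a list together require at most $2\Lambda\iota^2\lambda/\epsilon$ pulls. For any client, the expected total shortfall of running the list is at most $6\Lambda\iota^2\lambda$.*

**Proof.** We have $dI_x(\theta)\le(\iota+2)\theta\,\sigma(x)^{-2}d\theta$, and every test has $\theta\ge T^{-1/2}$. The expected number of pulls of $x$ in the whole list is therefore at most

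$$\frac{2\Lambda(\iota+2)}{|\mathcal A|\sigma(x)^2}\int_{T^{-1/2}}^1\frac{d\theta}\theta\le\frac{\Lambda\iota^2}{|\mathcal A|\sigma(x)^2}.\tag{4}$$

Since $\sigma(x)^2\ge\epsilon/\lambda$, the expected total is at most $\Lambda\iota^2\lambda/\epsilon$, and each test uses at most $2\Lambda\lambda/\epsilon$ pulls. Chernoff's bound for Poisson sums proves the first claim.

Write $p=p(\varphi(x))=\lambda\sigma(x)^2$ and $z=z_m(x)$. A pull of $x$ has shortfall at most $p+z$. If $z<2\gamma$, then $z\le p$. Otherwise we use $z\le p+z^2/(4p)$, inequality (3) and $1/p\le\lambda$. In both cases,

$$(p+z)/\sigma(x)^2\le\lambda\,(2+J_m(x)).$$

A test at position $\tau$ is performed only if no decisive test precedes it. By the Mecke formula for Poisson processes, this contributes a factor of at most $e^{-r_m\tau}$. Using (4) and (2), the expected shortfall is at most

$$\Lambda\iota^2\lambda\,(3+r_m)\cdot\frac2{1+r_m}\le6\Lambda\iota^2\lambda.\qquad\square$$

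**Lemma A.3 (Existence of a Signpost).** *Let $B=4(R^*(\mathcal F^\delta)+\sqrt T)$ and $\epsilon\ge\max\{\delta,B/T\}$. Let $\varphi:\mathcal X_0\to[0,1]$ satisfy $\max\varphi\le v$. Let $S$ be a nonempty set of clients with positive weights $w_m$ and with $f_m^*\ge v+2\epsilon$. Then some $x\in\mathcal X_0$ satisfies*

$$\sum_{m\in S}w_m\big(z_m(x)-2\gamma\big)_+^2\ge\frac{w(S)\,p(\varphi(x))}{32B}.$$

**Proof.** Take a policy whose regret on $\mathcal F^\delta$ is at most $R^*(\mathcal F^\delta)+1$. Let $\mathbb P_0$ be its law when the mean reward of $x$ is $\varphi(\bar x)$ and the noise is standard Gaussian. Let $t_0$ be the first round at which

$$\sum_{t\le t_0}p(\varphi(\bar x_t))\ge B.$$

Each term equals $v+\epsilon-\varphi(\bar x_t)\in[\epsilon,1]$. Hence $t_0\le T$ and the sum is at most $2B$.

Fix $m\in S$. Define $f$ by moving each value $f_m(x)$ toward $\varphi(\bar x)$ by $\delta$, or all the way if the distance is smaller. Then $f\in\mathcal F^\delta$ and $f^*\ge v+\epsilon$. Put

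$$V=\sum_{t\le t_0}\big(f(x_t)-\varphi(\bar x_t)\big)^2.$$

We claim that $\mathbb E_0V\ge1/4$. Suppose not. Markov's inequality gives $\mathbb P_0(V\le1)>3/4$. On histories up to $t_0$, we have $\mathrm{KL}(\mathbb P_0\|\mathbb P_f)=\mathbb E_0V/2<1/8$. Pinsker's inequality then gives $\mathbb P_f(V\le1)>1/2$. On this event, by Cauchy–Schwarz, the regret under $f$ is at least

$$\sum_{t\le t_0}\Big(p(\varphi(\bar x_t))-|f(x_t)-\varphi(\bar x_t)|\Big)\ge B-\sqrt T.$$

The expected regret thus exceeds $(B-\sqrt T)/2>R^*(\mathcal F^\delta)+1$. This contradiction proves the claim.

By Assumption 1 and $3\gamma-\delta\le1/(4\sqrt T)$,

$$|f(x)-\varphi(\bar x)|\le\big(z_m(\bar x)+\gamma-\delta\big)_+\le\big(z_m(\bar x)-2\gamma\big)_++\frac1{4\sqrt T}.$$

Therefore $V\le2\sum_{t\le t_0}(z_m(\bar x_t)-2\gamma)_+^2+1/8$. Let $n(x)=\mathbb E_0|\{t\le t_0:\bar x_t=x\}|$, which does not depend on $m$. We have shown that

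$$\sum_xn(x)\big(z_m(x)-2\gamma\big)_+^2\ge\frac1{16}\ge\sum_xn(x)\frac{p(\varphi(x))}{32B}.$$

Multiply by $w_m$ and sum over $S$. Some $x$ with $n(x)>0$ must satisfy the stated inequality. $\square$

The next lemma uses two more pieces of notation. When $W_1>0$, define the weighted quartiles

$$a^-(x)=\min\big\{a:\ w(\{m\in G_1:f_m(x)\le a\})\ge W_1/4\big\},$$

$$a^+(x)=\max\big\{a:\ w(\{m\in G_1:f_m(x)\ge a\})\ge W_1/4\big\}.$$

Also, give each test of a list an independent outcome for client $m$, whether or not the client reaches it. The tests that would fire form a Poisson process. Let $\alpha_m(x)$ be its total intensity at $x$, and let $\alpha_m=\sum_{x\in\mathcal A}\alpha_m(x)$. Then $\alpha_m(x)\ge(J_m(x)-1)_+/|\mathcal A|$.

**Lemma A.4 (High Probability Event).** *There is an event $E$ of probability at least $1-1/T$ on which the following hold in every stage.*

- **(E1)** *Let $\mu_b=\frac\ell K\sum_{m\in G}h_m(b)$. Step 1 keeps $b\in\mathcal B$ if $\mu_b\ge2\iota$ and deletes it if $\mu_b<\iota/2$. In particular, $\ell W\ge K\iota/2$ unless the group is dissolved.*
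- **(E2)** *Every $m\in G_1$ has $\ell w_m\le1$.*
- **(E3)** *If $W_1\ge W/2$, then for each $x$ the clients with $f_m(x)<a^-(x)$ supply fewer than half of the reports for $x$. So do the clients with $f_m(x)>a^+(x)$.*
- **(E4)** *Every client that remains after Step 5(a) has $\alpha_m\le\iota$ in that iteration.*
- **(E5)** *Each iteration produces at most $2\ell W$ votes. An arm whose conditional expected number of votes is at least $\iota$ receives at least half that number.*
- **(E6)** *Every list requires at most $2\Lambda\iota^2\lambda/\epsilon$ pulls.*

**Proof.** We show that each requirement fails with probability at most $e^{-c\iota}$, conditionally on any past in which the earlier ones held.

For (E1), the number of hits on $b$ is a sum of independent indicators with mean $\mu_b$, so Chernoff's bound applies. The last assertion holds because $\ell W/K$ is the average of $\mu_b$ over the arms kept.

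For (E2), a hit is a pass. Hence client $m$ remains with probability at most $(1-w_m)^{\ell\iota}$, which is at most $e^{-\iota}$ if $\ell w_m>1$.

Given (E2), client $m\in G_1$ qualifies with probability

$$1-(1-w_m)^\ell\in[\ell w_m/2,\ \ell w_m].\tag{5}$$

For (E3), put $s=\ell W_1/K\ge\iota/4$. Each of the two sets of clients has weight less than $W_1/4$. By (5), its expected number of reports for $x$ is at most $s/4$, while that of its complement in $G_1$ is at least $3s/8$. By Chernoff's bound, the two counts fall on opposite sides of $5s/16$ except with probability $e^{-c\iota}$.

For (E4), no test fires with probability $e^{-\alpha_m}$.

For (E5), condition on everything before Step 5(b). The clients then vote independently, and the expected number of votes is at most $\ell W$. Since $\ell W\ge\iota/2$, Chernoff's bound gives both assertions.

Requirement (E6) is Lemma A.2. There are $\mathcal O(\iota^5MK)$ requirements in all, so a union bound completes the proof for large $C_0$. $\square$

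**Lemma A.5 (Contraction).** *Let $\lambda^*=2^{16}\iota\,(R^*(\mathcal F^\delta)+\sqrt T)$. On $E$, every group produced by a stage with $\lambda\ge\lambda^*$ has at most $3/4$ of the potential of its parent.*

**Proof.** Step 1 cannot increase the potential, so it suffices to show that each new group has weight at most $3W/4$. This is immediate if $W_1<W/2$. Assume that $W_1\ge W/2$.

*The median.* At least half of the reports for $x$ are at most $\varphi(x)$. By (E3), one of these comes from a client with $f_m(x)\ge a^-(x)$. Lemma A.1(1) and the symmetric argument give

$$a^-(x)\le\varphi(x)+\eta\sigma(x),\qquad a^+(x)\ge\varphi(x)-\eta\sigma(x).\tag{6}$$

*Groups formed in Step 5(a).* If $(x,\theta)$ fires for $m$ with positive sign, then (1) and (6) give

$$f_m(x)>\varphi(x)+(1-\eta)\theta>a^-(x).$$

Such clients have total weight at most $3W_1/4$. The negative sign is symmetric.

*The group formed in Step 6.* Call it $G_2$. First suppose that the arm $x$ of Step 4 has $\varphi(x)\ge v$. Then $\sigma(x)\le\epsilon$. By (6), clients of total weight at least $W_1/4$ have $f_m(x)\ge v-\eta\epsilon$. They all pass by Lemma A.1(3), so $w(G_2)\le3W_1/4$.

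Now suppose that $\max\varphi<v$, and assume for contradiction that $w(G_2)>W/2$. A client with $w_m>0$ can obtain a hit, so $f_m^*\ge v+2\epsilon$ by Lemma A.1(3). Also $\epsilon T\ge\lambda\ge\lambda^*=2^{14}\iota B$. Apply Lemma A.3 to the clients of $G_2$ with positive weight. By (3), the resulting arm $x$ satisfies

$$\sum_{m\in G_2}w_mJ_m(x)\ge\frac{W\lambda}{256B}\ge64\iota W,\qquad\text{so}\qquad\sum_{m\in G_2}w_m(J_m(x)-1)_+\ge32\iota W.$$

Consider an iteration of Step 5 with $x\in\mathcal A$. Every client of $G_2$ takes part in Step 5(b). By (E4), if it qualifies, it votes for $x$ with probability

$$\alpha_m(x)\int_0^1e^{-\alpha_m\tau}d\tau\ge\frac{\alpha_m(x)}{1+\alpha_m}\ge\frac{(J_m(x)-1)_+}{2\iota|\mathcal A|}.$$

By (5), the conditional expected number of votes for $x$ is at least $8\ell W/|\mathcal A|\ge4\iota$. Here the expectation is a sum over all clients present in Step 5(b), and we have only discarded the terms outside $G_2$. Since (E5) covers all arms at once, it does not matter that $x$ was chosen in hindsight. Thus $x$ receives at least $4\ell W/|\mathcal A|$ votes.

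If $x$ were deleted, more than $|\mathcal A|/2$ arms would each have that many votes. The total would exceed $2\ell W$, contrary to (E5). So $x$ is never deleted, which contradicts the fact that $\mathcal A$ ends empty. $\square$

**Lemma A.6 (Termination).** *Let $\bar\lambda=\lambda_0+2\lambda^*$. On $E$, every stage has $\lambda\le\bar\lambda$, and every search with $\epsilon T\ge\bar\lambda$ ends with no group left.*

**Proof.** Let $\lambda'$ be the first of $\lambda_0,2\lambda_0,\dots$ that is at least $\lambda^*$. Then $\lambda'\le\bar\lambda$. Potentials are at most $MK$. If a search reaches $\lambda'$, Lemma A.5 shows that after $\iota-1$ stages with this budget, every potential is at most $(3/4)^{\iota-1}MK<1/(2T)$. In the next stage all $\mu_b$ are below $1/2$, so (E1) dissolves every group. $\square$

**Lemma A.7 (Twins Stay Together).** *Suppose that all twins of $m$ enter the same search. With conditional probability at least $1/2$, no public list that they all run in this search sends them to different groups.*

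**Proof.** Consider such a list. By (1), $\zeta\le\eta\theta$ for each of its tests. So every twin's empirical mean in the test $(x,\theta)$ is within $2\eta\theta$ of $f_m(x)$.

A test that is decisive for $m$ therefore fires for all twins, with the same sign. A test with $z_m(x)\le(1-2\eta)\theta$ fires for none. Call the other tests *ambiguous*. The twins can be separated only if some ambiguous test precedes every decisive test.

For $a\ge1$ we have $I_x(a\theta)\le a^{\iota+2}I_x(\theta)$. With $a=(1+2\eta)/(1-2\eta)\le1+5\eta$, this factor is at most $1+20\eta\iota$. Hence the ambiguous tests at $x$ have intensity at most $20\eta\iota J_m(x)/|\mathcal A|$.

Ambiguous and decisive tests form independent Poisson processes. By (2), the expected number of ambiguous tests that precede every decisive test is at most

$$20\eta\iota(1+r_m)\cdot\frac2{1+r_m}=40\eta\iota.$$

This holds conditionally on the past. Client $m$ runs at most $\iota^3$ public lists in a search, and $40\eta\iota^4=1/2$. $\square$

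## B Main Proofs

### B.1 Proof of Theorem 3.1

Fix $m$ and put

$$\Gamma=\max\Big\{\bar\lambda,\ \frac{2\iota KT}{n_m\lambda_0}\Big\}.$$

Let $\epsilon_1$ be the largest of $2^{-4},2^{-5},\dots$ with $\epsilon_1T<\Gamma$. The algorithm runs every level $\epsilon>\epsilon_1$. By Lemma A.1(1), each $L_{m'}$ is always at most the value of that client's incumbent.

**Step 1: each level above $\epsilon_1$ halves the error.** Let $\epsilon>\epsilon_1$. Suppose that at the start of level $\epsilon$,

$$f_{m'}^*-L_{m'}\le16\epsilon\quad\text{for every twin }m'\text{ of }m.\tag{7}$$

This is true for $\epsilon=2^{-4}$. Let $b$ maximize $f_m$ on $\mathcal X_0$, and let $v\in\epsilon\mathbb Z$ satisfy $v+4\epsilon\le f_m(b)<v+5\epsilon$. Every twin has

$$v+\tfrac72\epsilon\le f_{m'}(b)\le f^*_{m'}<v+6\epsilon.\tag{8}$$

By (7) and (8), $v\in(L_{m'}-6\epsilon,L_{m'}+14\epsilon]$. So all twins enter `Search`$(v,\epsilon)$ together, $\iota$ times. By Lemma A.7, except with probability $2^{-\iota}$, one of these searches has no list that separates them. Consider that search on the event $E$.

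By (8) and Lemma A.1(3), $h_{m'}(b)=1$ for every twin. Until one of them retires, they share a group, and in that group

$$\mu_b\ge\ell n_m/K\ge\lambda_0\epsilon n_m/K\ge2\iota.$$

By (E1), $b$ stays in the candidate set and the group is not dissolved. But Lemma A.6 says that no group is left at the end. Hence some twin retires.

At the first such step, all twins check a common arm $x$ and one of them passes. By Lemma A.1(3), that twin's value at $x$ is at least $v-9\epsilon/8$. Since $2\zeta\le\epsilon/8$, every twin's value at $x$ is at least $v-5\epsilon/4$. Applying Lemma A.1(3) again gives $L_{m'}\ge v-3\epsilon/2$ for every twin. By (8), $f^*_{m'}-L_{m'}\le8\epsilon$, which is (7) for $\epsilon/2$.

The bounds $L_{m'}$ never decrease. By induction, there is an event $E'\subseteq E$ of probability at least $1-2/T$ on which

$$f_m^*-L_m\le16\max\{\epsilon,\epsilon_1\}$$

at the start of every level $\epsilon$, and $f_m^*-L_m\le16\epsilon_1$ after the last level.

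**Step 2: the regret.** The complement of $E'$ contributes at most $2$. On $E'$, every target used by $m$ at level $\epsilon$ satisfies $f_m^*-v\le22\max\{\epsilon,\epsilon_1\}$. Thus each pull at this level costs at most $22(\epsilon+\epsilon_1)$, plus its shortfall if it belongs to a measurement or a test. Each pull after the last level costs at most $16\epsilon_1$.

In one stage a client makes $\mathcal O(\iota\ell)$ checks and at most one other measurement, and runs at most $2\iota$ lists. By Lemma A.1(2) and (E6), the stage lasts $\mathcal O(\Lambda\iota^3\lambda/\epsilon)$ rounds, including waiting. Budgets double after every $\iota$ stages and never exceed $\bar\lambda$. The $20\iota$ searches of level $\epsilon$ therefore last $\mathcal O(\Lambda\iota^5\bar\lambda/\epsilon)$ rounds in total. Over all levels, the terms $22\epsilon$ contribute $\mathcal O(\Lambda\iota^6\bar\lambda)$.

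By Lemmas A.1(2) and A.2, the conditional expected shortfall in a stage is $\mathcal O(\Lambda\iota^3\lambda)$. On $E'$, only stages with $\lambda\le\bar\lambda$ occur. Shortfalls are nonnegative, so we may sum their expectations over all such stages without conditioning on $E'$. The total is again $\mathcal O(\Lambda\iota^6\bar\lambda)$. Hence

$$\mathbb E[R_m(T)]\le C\Lambda\iota^6\bar\lambda+22\epsilon_1T+3,$$

where the last term includes the return to the real experiment. The regret bound follows from $\Lambda=6400\iota^9$, $\bar\lambda\le C\iota(R^*(\mathcal F^\delta)+\lambda_0)$ and $\epsilon_1T<\Gamma$.

**Step 3: resources.** There are $\mathcal O(\iota^4)$ successive stages, each with $\mathcal O(\iota)$ exchanges. The computations consist of sampling, averaging and sorting. A list has at most $T$ tests in expectation, so the expected running time is polynomial. $\square$

### B.2 Proof of Corollary 3.1

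A client whose type has $n$ members has $n_m\ge n$. Hence $\sum_m1/n_m\le N$. Averaging Theorem 3.1 over the clients gives

$$\widetilde{\mathcal O}\Big(R^*(\mathcal F^\delta)+\lambda_0+\frac{NKT}{M\lambda_0}\Big).$$

The claims follow by substituting the stated inputs here and in Theorem 3.1. $\square$

### B.3 Proof of Theorem 3.2

**(a)** Give clients $2,\dots,M$ fixed objectives from $\mathcal F$, including $n$ copies of each member. A single learner can simulate these clients and the server while acting as client 1. This defines a single-client policy. Its regret is at least $R^*(\mathcal F)$ for some $f_1\in\mathcal F$.

**(b)** The argument is a two-environment trade-off of the kind in Lattimore (2015). Let

$$a=\min\Big\{\frac14,\ \frac{K-1}{16n\lambda}\Big\}.$$

In the first population, every client has mean $1/2+a$ on arm 1 and mean $1/2$ elsewhere. Let $b\ne1$ be the arm that clients $1,\dots,n$ together pull least often in expectation. They pull it at most $n\lambda/(a(K-1))\le1/(16a^2)$ times in expectation. Since $K\ge3$, it also receives an expected fraction of at most $1/2$ of their pulls.

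In the second population, raise the mean of $b$ to $1/2+2a$ for these $n$ clients. The divergence from the first law of the full history to the second is at most $2a^2/(16a^2)=1/8$. By Pinsker's inequality, the expected fraction of their pulls on $b$ is now at most $3/4$. Every other pull costs them at least $a$. So one of them has expected regret at least $aT/4$.

**(c)** Use $N$ types with $n=M/N$ clients each. On $\lceil\log_2N\rceil$ arms, let the means lie in $\{0,1/4\}$ and encode the type. The other $K'\ge\max\{2,K/2\}$ arms have mean $1/2$, except that each type $j$ has mean $1/2+a$ on an independent uniform arm $b_j$ among them. Take

$$a=\tfrac14\min\big\{1,\sqrt{K'/(nT)}\big\}.$$

A learner who knows the realized class reads its type with $\mathcal O(\log^2(2NT))$ pulls and error probability at most $1/T$. It then pulls $b_j$. This proves the bound on $R^*(\mathcal F)$.

Fix $j$ and the objectives of the other types. Compare with the population in which type $j$ has no raised arm. Averaged over $b_j$, the divergence from that population is at most $a^2nT/(2K')\le1/32$. By the inequalities of Pinsker and Jensen, the expected fraction of the pulls of type $j$ that fall on $b_j$ is at most $1/K'+1/8\le5/8$. The average regret is therefore at least $3aT/8$ in expectation over $(b_j)_j$, and hence for some realization. $\square$

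## C Proof of Corollary 4.1

Partition $\mathcal X$ into cubes of side at most $\gamma$, and the locations into cubes of side at most $\zeta$. Then Assumption 1 holds, $K=\mathcal O(\delta^{-D})$ and $N=\widetilde{\mathcal O}(\delta^{-q})$. By the choice of $\delta$, we have $NKT/(M\lambda_0)=\widetilde{\mathcal O}(\delta T)$. Let $\mathcal F=\{g(u,\cdot):u\in[0,1]^q\}$. By Appendix B.2, it suffices to prove that

$$R^*(\mathcal F^\delta)=\widetilde{\mathcal O}\big(T^{\frac{2q+2}{3q+4}}+\delta T\big).$$

Put

$$a=\delta+T^{-\frac{q+2}{3q+4}},\qquad\beta=\max\big\{a,\ T^{-\frac{q+1}{3q+4}}\big\},$$

and let $U$ be a grid of spacing $a$ in $[0,1]^q$. For any $f\in\mathcal F^\delta$, some $\tilde u\in U$ has $\|g(\tilde u,\cdot)-f\|_\infty\le2a$.

A learner who knows $g$ pulls $k=\lceil\beta^{-2}\log(2T)\rceil$ uniform arms and computes the least-squares estimate $\hat u\in U$. If $k\ge T$, the required bound is trivial. We use the standard oracle inequality for least squares over a finite family of bounded functions, which follows from Bernstein's inequality and a union bound. It states that, with probability at least $1-1/T$,

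$$\|g(\hat u,\cdot)-f\|_{L^2}^2\le3\min_{u\in U}\|g(u,\cdot)-f\|^2_{L^2}+\frac{C\log(2|U|T)}k=\mathcal O(\beta^2).$$

On this event, the hypothesis on $g$ gives $\|\hat u-\tilde u\|_\infty=\mathcal O(\beta)$. The number of grid points within this distance of $\hat u$ is

$$s=\mathcal O\big((\beta/a)^q\big)=\mathcal O\big(T^{\frac q{3q+4}}\big).$$

The learner takes one maximizer of $g(u,\cdot)$ for each of these points. The maximizer for $\tilde u$ is $4a$-optimal for $f$. The learner then runs `MOSS` on these $s$ arms, which has regret $\mathcal O(\sqrt{sT})$ against the best of them. Its total expected regret is at most

$$k+1+4aT+\mathcal O(\sqrt{sT})=\widetilde{\mathcal O}\big(T^{\frac{2q+2}{3q+4}}+\delta T\big).\qquad\square$$
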